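# Sampling barriers to sketch-and-solve certificates for $k$-means clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** On average, the optimal $k$-means value of a random sketch is a lower bound on that of the full dataset. Clum, Mixon, Villar and Xie used this to certify clusterings, and they suggested that importance sampling would give better certificates. We determine how much any change of sampling scheme can achieve. For each $d\geq4$, we construct datasets in $\mathbb R^d$ on which *every* unbiased weighted sketch of $s$ points loses a $(k/s)^{(d+3)/(2d)}$ fraction of the $k$-means value, up to logarithmic factors. This holds even if the points are drawn dependently, with full knowledge of the data, and each sketch is solved exactly. The exponent is sharp, and for $d\leq 3$ the sharp exponent is $1$.

## 1 Introduction

Finding a good $k$-means clustering is often easy, while proving that it is good is not. A proof requires a lower bound on the optimal value, and strong lower bounds such as the Peng–Wei semidefinite relaxation [23] are too expensive for large datasets.

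The sketch-and-solve approach of Clum, Mixon, Villar and Xie [6] avoids this expense. They solve the relaxation on many small random subsets of the data and combine the results into a high-confidence lower bound. This works well on most of their examples, but it fails on a dataset whose value is driven by rare outliers. They attribute the failure to the sketch, and they propose importance sampling as a remedy (Section 6 in [6]).

Their lower bound is valid because the sketch is *unbiased*, and this property leaves a great deal of freedom. One may reweight the sampled points, stratify, correlate the draws, or balance the sketch against a clustering that is already in hand. For well-separated clusters, such designs lose nothing at all. In this paper, we ask how much of the $k$-means value the best design is guaranteed to retain.

### 1.1 Summary of contributions

For sketches of $s$ points, we prove the following.

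- Independent importance sampling can lose a fraction of order $\sqrt{k/s}$ for every choice of sampling distribution, already on the line. (See Proposition 1.)
- Our main result is a barrier for all unbiased sketches. Up to logarithmic factors, the worst-case loss in dimension $d$ is at least
$$(k/s)^{\gamma_d},\qquad \gamma_d:=\min\Big\{1,\frac{d+3}{2d}\Big\}.$$
In particular, no design improves on the Monte Carlo exponent $1/2$ in all dimensions. (See Theorem 2.)
- The exponent $\gamma_d$ is attained in every dimension. (See Theorem 4.)

### 1.2 Related work

Monte Carlo certificates for $k$-means originate in [22], and the same principle is standard in stochastic programming [20]. A deterministic version splits the data into groups and adds up their optimal values [17]. Croella, Piccialli and Sudoso [8] choose these groups by anticlustering and characterize when nothing is lost. The known rates for the loss concern independent, identically distributed samples, for which it can have order $s^{-1/2}$ [1, 18]. Proposition 1 adapts the idea behind these examples and those of [2]. We know of no earlier rate for arbitrary designs.

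A *coreset* preserves the cost of every set of centers. See [7, 12] for lower bounds in high dimension, [13] for low dimension, and [25] for a variant that only preserves good solutions. The simple example in Theorem 2(a) borrows the geometric scales of [13]. However, coreset lower bounds do not imply lower bounds for our problem. They exhibit some set of centers whose cost is misestimated, whereas we need a *nearly optimal* set of centers whose cost is *underestimated*.

The exponent $\frac{d+3}{2d}$ is familiar from the approximation of zonoids by zonotopes [4, 5, 21, 26], which is the closest earlier work on the technical side. The lower bound of Bourgain, Lindenstrauss and Milman [5] controls the size of the error but not its sign. A one-sided bound is naturally an $L^1$ estimate, and such estimates can fail for structured point sets, as Beck and Chen showed for half-planes [3]. We obtain one for a random point set by a compression argument in the spirit of Maurey's empirical method [24]. Our random discretization follows [4].

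### 1.3 Roadmap

Section 2 defines unbiased sketches. Section 3 presents the barriers, Section 4 addresses their sharpness, and Section 5 lists open questions. The longer proofs appear in Sections 6 and 7.

## 2 Preliminaries and notation

A *weighted dataset* is a finitely supported nonnegative measure $\nu$ on $\mathbb R^d$. We write $\nu(f):=\int f\,d\nu$ and
$$f_A(x):=\min_{a\in A}\|x-a\|^2,\qquad \operatorname{IP}(\nu,k):=\min_{1\le|A|\leq k}\nu(f_A).$$
As in [6], a dataset $X=\{x_i\}_{i\in[n]}$ may contain repeated points. We identify it with $\frac1n\sum_i\delta_{x_i}$. Up to scaling, every weighted dataset with rational weights has this form.

An **unbiased sketch of size $s$** of $\mu$ is a random weighted dataset $\nu$ that has at most $s$ atoms and satisfies $\mathbb E\nu=\mu$. Its distribution may depend arbitrarily on $\mu$ and $k$. Lemma 3 in [6] extends to all such sketches:
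$$\mathbb E\operatorname{IP}(\nu,k)\leq\min_{1\le|A|\leq k}\mathbb E\nu(f_A)=\operatorname{IP}(\mu,k).$$
Uniform, importance and stratified sampling are all examples. So are the decompositions in [8, 17], since one may pick a group at random and rescale it. We study
$$\operatorname{loss}(d,k,s):=\sup_X\,\inf_\nu\Big(1-\frac{\mathbb E\operatorname{IP}(\nu,k)}{\operatorname{IP}(X,k)}\Big),$$
where $X$ ranges over datasets in $\mathbb R^d$ with positive value, and $\nu$ ranges over their unbiased sketches of size $s$.

Two of our examples use the following construction. Given $\mu$ and $k\geq2$, put $q:=\lfloor k/2\rfloor$. Let $\mu^{[k]}$ consist of $q$ translates of $\mu$, along with one extra unit atom if $k$ is odd. We place these pieces so far apart that no optimal cluster meets two of them. For a sketch $\nu$ of $\mu^{[k]}$, let $\nu_b$ denote its restriction to the $b$th copy, translated back. Then
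$$\operatorname{IP}(\mu^{[k]},k)=\min\sum_{b\in[q]}\operatorname{IP}(\mu,j_b),\qquad \operatorname{IP}(\nu,k)\leq\min\sum_{b\in[q]}\operatorname{IP}(\nu_b,j_b),\tag{1}$$
where both minima are over positive integers $j_b$ that sum to $2q$.

Throughout, $c$ and $C$ denote positive constants that depend only on $d$ and may change from line to line.

## 3 Barriers for unbiased sketches

We begin with the proposal from [6]. Given a positive probability vector $p$ on $[n]$, *independent importance sampling* draws $i_1,\ldots,i_s$ independently from $p$ and gives each $x_{i_j}$ the weight $1/(nsp_{i_j})$.

**Proposition 1.** *For all $s\geq k\geq2$, there is a dataset $X$ in $\mathbb R$ such that, for every $p$, independent importance sampling satisfies*
$$\mathbb E\operatorname{IP}(\nu,k)\leq\big(1-c\sqrt{k/s}\big)\operatorname{IP}(X,k).$$

*Proof.* Take $\mu^{[k]}$ with $\mu:=\delta_{-1}+\delta_0+\delta_1$. The values of $\mu$ with one, two and three centers are $2$, $\frac12$ and $0$, so (1) gives $\operatorname{IP}(\mu^{[k]},k)=q/2$. Let $w_-,w_0,w_+$ denote the weights of $\nu_b$. The better of the center sets $\{-1,\frac12\}$ and $\{-\frac12,1\}$ gives
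$$\mathbb E\operatorname{IP}(\nu_b,2)\leq\tfrac14\mathbb E\big(w_0+\min\{w_-,w_+\}\big)=\tfrac12-\tfrac18\mathbb E|w_+-w_-|.$$
Suppose the point $+1$ in this copy is drawn $Y$ times, and put $m_b:=\mathbb EY$. Since $w_+-w_-$ is a sum of $s$ independent mean-zero terms, the Marcinkiewicz–Zygmund and Hölder inequalities give
$$\mathbb E|w_+-w_-|\geq \frac{c\,\mathbb E\sqrt Y}{m_b}\geq\frac{c\,(\mathbb EY)^{3/2}}{m_b(\mathbb EY^2)^{1/2}}\geq\frac{c}{\sqrt{1+m_b}}.$$
The claim follows from $\sum_bm_b\leq s$ and convexity. ∎

Dependent sampling can do much better. By Carathéodory's theorem, any cluster is a mixture of measures with at most $d+1$ atoms that share its mass and centroid. If $k$ clusters are far enough apart, this gives an unbiased sketch of size $k(d+1)$ with no loss. Our main result shows that in general, every design must lose.

**Theorem 2.** *Suppose $k\geq2$ and $s\geq2k$.*

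*(a) For every $d\geq1$, it holds that $\operatorname{loss}(d,k,s)\geq\frac{k-1}{s}$.*

*(b) For every $d\geq4$, there is a dataset $X$ in $\mathbb R^d$ with positive value such that every unbiased sketch $\nu$ of size $s$ satisfies*
$$\mathbb E\operatorname{IP}(\nu,k)\leq\bigg(1-c\Big(\frac{k}{s\log^{10}(s/k)}\Big)^{\frac{d+3}{2d}}\bigg)\operatorname{IP}(X,k).$$

Relaxing a sketch can only decrease its value, so Theorem 2 applies to the Peng–Wei relaxation and all of its strengthenings. The Hoeffding and Markov bounds in [6] are lower confidence bounds for the mean sketched value, so they inherit this barrier for any number of trials. Taking $d$ large gives the following.

**Corollary 3.** *For every $\eta>0$, there exist $d$ and $c_\eta>0$ such that $\operatorname{loss}(d,k,s)\geq c_\eta(k/s)^{1/2+\eta}$ whenever $k\geq2$ and $s\geq2k$.*

*Proof of Theorem 2(a).* Take $\mu:=\sum_{i\in[m]}4^{-i}\delta_{2^i}$, so that $\mu(x^2)=m$. A cluster $S\subseteq[m]$ has cost
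$$|S|-\frac{(\sum_{i\in S}2^{-i})^2}{\sum_{i\in S}4^{-i}}\geq|S|-4,$$
and so $\operatorname{IP}(\mu,k)\geq m-4k$. Given a sketch $\nu$, place one center at the origin and the others at the $k-1$ atoms that contribute most to $\nu(x^2)$. This gives $\mathbb E\operatorname{IP}(\nu,k)\leq(1-\frac{k-1}{s})m$. Now let $m\to\infty$. ∎

For part (b), we want data with as many nearly optimal clusterings as possible. We start from the Student distribution with two degrees of freedom, for which *every* hyperplane split maximizes the between-cluster variance, and we discretize it at random.

Suppose a sparse sketch loses little. For each hyperplane, consider the amount by which its cost on the sketch exceeds the optimum. This is a nonnegative function with a small integral, and Radon inversion recovers the sketch from it. A few hyperplanes sampled in proportion to this function then locate many of the data points. That is impossible, since random points have no short description.

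## 4 Sharpness of the exponent

**Theorem 4.** *For all $d\geq1$ and $s\geq k\geq2$, it holds that*
$$\operatorname{loss}(d,k,s)\leq C\Big(\frac{k\log s}{s}\Big)^{\gamma_d}.$$

Thus, up to logarithmic factors, retaining a $1-\lambda$ fraction of the value in the worst case takes $k/\lambda$ points for $d\leq3$, and $k\lambda^{-2d/(d+3)}$ points for $d\geq3$.

The proof follows the partial coloring scheme of Matoušek [21] and Siegel [26], combined with sensitivity weights as in [11]. Random signs make each step unbiased. We include this result to show that the exponents in Theorem 2 cannot be improved. It concerns exactly solved sketches, and we make no claim about runtime.

## 5 Discussion

We determined the worst-case loss of the best unbiased sketch in every fixed dimension, up to logarithmic factors. We did not optimize these factors or track the dependence of the constants on $d$. The proof of Theorem 2(b) uses nonnegativity of the weights, and we do not know whether signed weights help. It also uses the randomness of our discretization. It would be interesting to know whether the same barrier holds for arbitrarily fine discretizations of the Student distribution.

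## 6 Proof of Theorem 2(b)

Fix $d\geq4$ and write $\gamma:=\frac{d+3}{2d}$. Let $N$ be a sufficiently large $d$th power, and put
$$L:=\log N,\qquad\epsilon:=LN^{-\gamma},\qquad\epsilon_0:=\sqrt L\,N^{-\gamma},\qquad\delta:=(NL^2)^{-1/d},\qquad\beta:=\epsilon L^4.$$
Every $o(\cdot)$ refers to $N\to\infty$, at a rate that depends only on $d$. Define
$$\operatorname{gain}(\nu,j):=\nu(\|x\|^2)-\operatorname{IP}(\nu,j)\geq0,\qquad\|\nu\|:=\nu(1+\|x\|).$$

For $\theta=(u,t)\in S^{d-1}\times\mathbb R$, put $r_\theta(x):=|\langle u,x\rangle-t|$ and $A_\theta:=\{(t\pm\sqrt{1+t^2})u\}$. Expanding the squares gives
$$g_\theta(x):=\|x\|^2-f_{A_\theta}(x)=2t\langle u,x\rangle-1-2t^2+2\sqrt{1+t^2}\,r_\theta(x).\tag{2}$$
Equip $\Theta:=S^{d-1}\times[-2,2]$ with $d\theta:=du\,dt$, where $du$ is the uniform probability measure. Let $\bar g$ be the average of $g_\theta$ over $\Theta$ with density proportional to $(1+t^2)^{-1/2}$. Then
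$$|\nu(\bar g)|\leq C\|\nu\|,\qquad\operatorname{gain}(\nu,2)\geq\nu(\bar g).\tag{3}$$

**Lemma 5.** *Suppose $a>0$ and $\mu$ is a weighted dataset with mass $1$ and mean $0$ such that $\mu(r_\theta)\leq\sqrt{a+t^2}$ for all $\theta\in S^{d-1}\times\mathbb R$. Then $\operatorname{gain}(\mu,j)\leq a(j-1)$ for every $j\geq1$.*

*Proof.* For a cluster $S$, put $p_S:=\mu(S)$ and $b_S:=\mu(x1_S)$, and choose $u$ with $\langle u,b_S\rangle=\|b_S\|$. For every $t$,
$$2\|b_S\|-(2p_S-1)t=\mu\big((2\cdot 1_S-1)(\langle u,x\rangle-t)\big)\leq\sqrt{a+t^2}.$$
Optimizing over $t$ gives $\|b_S\|^2\leq ap_S(1-p_S)$. A partition into at most $j$ clusters therefore has gain $\sum_S\|b_S\|^2/p_S\leq a(j-1)$. ∎

**The random dataset.** Let $\tau$ be the probability measure with density proportional to $(1+\|x\|^2)^{-(d+2)/2}$. Its one-dimensional marginals have density $\frac12(1+y^2)^{-3/2}$; see [14] for background on this distribution. It follows that
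$$\tau(r_\theta)=\sqrt{1+t^2},$$
since both sides are even in $t$, equal $1$ at $t=0$, and have the same second derivative.

Split $Q:=[-\frac1{4\sqrt d},\frac1{4\sqrt d})^d$ into $N$ congruent half-open cubes, called *blocks*. Refine the blocks to a grid on $\mathbb R^d$ whose cells have diameter at most $1/N$. Let $Q'$ be an origin-centered cube that is a union of cells and has side between $2N$ and $4N$. Move the $\tau$-mass of each cell in $Q'$ to its centroid. Move the mass outside $Q'$ to its centroid as well, which is the origin.

The result is a mean-zero probability measure $\mu_0$. Outside $Q'$, the measure $\tau$ has mass $O(N^{-2})$ and first absolute moment $O(N^{-1})$. Since $r_\theta$ is convex and $1$-Lipschitz, we have
$$\sqrt{1+t^2}-C/N\leq\mu_0(r_\theta)\leq\sqrt{1+t^2}.\tag{4}$$
Also, $\|\mu_0\|\leq C$ and $\mu_0(\|x\|^2)\leq CL$. Each block has $\mu_0$-mass between $c/N$ and $C/N$, and each ball of radius $\delta$ has $\mu_0$-mass at most $C\delta^d$.

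For each block, consider the nonnegative measures on its $\mu_0$-atoms that have the same mass and centroid as $\mu_0$ has there. They form a polytope whose vertices have at most $d+1$ atoms. Independently in each block, replace $\mu_0$ by a random vertex whose expectation is the restriction of $\mu_0$ to that block. Leave $\mu_0$ unchanged outside $Q$, and call the result $\mu$.

Let $H$ consist of one heaviest atom of $\mu$ from each block, with ties broken by a fixed rule. Each point of $H$ has mass at least $c/N$. Hence there is a constant $\kappa=\kappa(d)>0$ such that, for every outcome,
$$\mu(H)\geq4\kappa\|\mu\|,\qquad\mu(\|x\|^2)\leq CL.\tag{5}$$

**Lemma 6.** *With probability $1-o(1)$, it holds that $\mu(\bar g)\geq1-C\epsilon_0$ and $\operatorname{gain}(\mu,j)\leq(1+C\epsilon_0)(j-1)$ for all $j\geq1$.*

*Proof.* The function $r_\theta$ is affine on each block that misses the hyperplane $\langle u,x\rangle=t$. Thus $(\mu-\mu_0)(r_\theta)$ vanishes if $|t|>\frac14$. Otherwise, it is a sum of at most $CN^{1-1/d}$ independent mean-zero terms, each bounded by $CN^{-1-1/d}$. It is also $C$-Lipschitz in $\theta$. Hoeffding's inequality and a union bound over a $\frac1N$-net give
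$$|(\mu-\mu_0)(r_\theta)|\leq C\epsilon_0\cdot1_{\{|t|\leq1/4\}}\qquad\text{for all }\theta$$
with probability $1-o(1)$. The first claim now follows from (2) and (4). The second follows from (4) and Lemma 5 with $a=1+C\epsilon_0$. ∎

**Locating points with hyperplanes.** Fix a smooth radial function $h\colon\mathbb R^d\to[0,1]$ that is supported in the unit ball and has $h(0)=1$. Put $h_z(x):=h((x-z)/\delta)$. Also fix a smooth even function $\zeta\colon\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and is supported in $[-1,1]$. The next lemma is a localized form of Radon inversion.

**Lemma 7.** *There is a smooth function $\psi$ supported in $[-1,1]$ such that, with $\psi_z(\theta):=\psi(t-\langle u,z\rangle)$, the following hold.*

*(a) $\|\psi\|_\infty\leq C\delta^{-2}$, $\|\psi'\|_\infty\leq C\delta^{-3}$, and $\int\psi^2\leq C\delta^{-3}$.*

*(b) $|h_z(x)+\int_\Theta r_\theta(x)\psi_z(\theta)\,d\theta|\leq C\delta^d$ for all $z\in Q$ and $x\in\mathbb R^d$.*

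*(c) $|\int P(t)\psi(t-b)\,dt|\leq C\delta^d\|P\|_{C^{d+3}[-2,2]}$ for all smooth $P$ and $|b|\leq1$.*

*Proof.* Fourier inversion in polar coordinates gives $h(x)=\int\chi(\langle u,x\rangle)\,du$, where $\chi$ is real and $\hat\chi(\omega)$ is a constant multiple of $|\omega|^{d-1}\hat h(\omega e_1)$. For $0\le l\leq3$, the function $\omega^l\hat\chi(\omega)$ is integrable and its $d$th distributional derivative is a finite measure. Therefore $|\chi^{(l)}(t)|\leq C(1+|t|)^{-d}$.

Put $\varphi(t):=\zeta(t)\chi(t/\delta)$ and $\psi:=-\frac12\varphi''$. Part (a) follows from the product rule. Part (b) follows from
$$\int|y-t|\,\psi(t-b)\,dt=-\varphi(y-b),\qquad|\varphi(t)-\chi(t/\delta)|\leq C\delta^d.$$
The integral in (c) equals $-\frac12\int F(t)\chi(t/\delta)\,dt$ with $F(t):=\zeta(t)P''(t+b)$. The Fourier transform of $\chi(\cdot/\delta)$ is bounded by $C\delta^d|\omega|^{d-1}$, and that of $F$ is bounded by $C\|P\|_{C^{d+3}[-2,2]}(1+|\omega|)^{-d-1}$. Parseval's identity finishes the proof. ∎

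Since $\gamma>2/d$, we have $\beta\delta^{-2}=o(1)$, and so we may assume $\beta\|\psi\|_\infty\leq\frac12$. For a finite list $\Phi$ of elements of $\Theta$, define
$$R_\Phi(z):=\sum_{\theta\in\Phi}\log\big(1+\beta\psi_z(\theta)\big),\qquad T_\Phi:=\{z\in Q:R_\Phi(z)\geq4L\}.$$
Fix an $N^{-3}$-net $\mathcal N$ of $\Theta$ with $|\mathcal N|\leq N^C$. For $z\in Q$, each summand is Lipschitz in $\theta$ with constant $C\beta\delta^{-3}\leq N$. Thus, rounding a list of length at most $N$ to $\mathcal N$ changes $R_\Phi$ by at most $1$ on $Q$.

The following lemma says that a short list cannot locate many points of $H$.

**Lemma 8.** *With probability $1-o(1)$, there is no integer $j\geq1$ and list $\Phi$ in $\mathcal N$ such that*
$$|\Phi|\leq\frac j{L^{3/2}},\qquad\mu_0(T_\Phi)\leq\frac j{N\sqrt L},\qquad|H\cap T_\Phi|\geq\frac j2.$$

*Proof.* For each $j$, at most $e^{Cj/\sqrt L}$ lists satisfy the first condition. Fix one that also satisfies the second. Then $|H\cap T_\Phi|$ is a sum of independent indicators, and its mean is at most
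$$CN\cdot\mathbb E\mu(T_\Phi)=CN\mu_0(T_\Phi)\leq Cj/\sqrt L.$$
By Chernoff's bound, the third condition has probability at most $(C/\sqrt L)^{j/2}$. Finally, $\sum_{j\geq1}e^{Cj/\sqrt L}(C/\sqrt L)^{j/2}=o(1)$. ∎

From now on, fix an outcome $\mu$ for which the conclusions of Lemmas 6 and 8 hold. The next lemma is the one-sided estimate that drives the theorem.

**Lemma 9.** *Every weighted dataset $\nu$ with at most $N/L^{10}$ atoms in $H$ satisfies*
$$\operatorname{gain}(\nu,2)\geq\nu(\bar g)+\epsilon\big(\nu(H)-\kappa\|\nu\|\big).$$

*Proof.* Suppose otherwise, and scale so that $\|\nu\|=1$. Put $G:=\operatorname{gain}(\nu,2)$. By (3), we have $\nu(H)>\kappa$ and $0\leq G\leq\nu(\bar g)+\epsilon\leq C$. For $\theta\in S^{d-1}\times\mathbb R$, define
$$D(\theta):=\frac{G-\nu(g_\theta)}{2\sqrt{1+t^2}}.$$
Then $D\geq0$ everywhere, and the definition of $\bar g$ gives $\int_\Theta D\leq C\epsilon$.

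By (2), we have $D(\theta)=P(\theta)-\nu(r_\theta)$, where $P(u,\cdot)$ is a linear combination of
$$(1+t^2)^{-1/2},\qquad t(1+t^2)^{-1/2},\qquad(1+t^2)^{1/2}$$
with coefficients bounded by $C$. Lemma 7(b) and (c) therefore give
$$m(z):=\int_\Theta D\psi_z\,d\theta=\nu(h_z)+O(\delta^d)\qquad\text{for all }z\in Q.\tag{6}$$

*Step 1: A variance bound.* Put $v(z):=\int_\Theta D\psi_z^2\,d\theta$. We claim that
$$\int_Qv\,d\nu\leq C\epsilon\delta^{-3}.\tag{7}$$
Fix $u$, view $D$ and $P$ as functions of $t$, and let $\nu_u$ be the image of $\nu$ under $x\mapsto\langle u,x\rangle$. As distributions on $\mathbb R$, we have $D''=P''-2\nu_u\leq C$. Thus, for almost every $t$ and every $b\in\mathbb R$,
$$0\leq D(t+b)\leq D(t)+bD'(t)+Cb^2.$$
Minimizing over $b$ gives $D'(t)^2\leq CD(t)$. Also, $D\leq P\leq C$ on $[-2,2]$.

For $|b|\leq1$, the function $F(t):=\zeta(t)D(t+b)$ is nonnegative, Lipschitz and compactly supported. Integration by parts gives
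$$2\nu_u(F)=\int FP''+\int F'D'\leq C\int_{-2}^2\big(D+D^2+D'^2\big)\leq C\int_{-2}^2D.$$
Since $\zeta(\langle u,z\rangle)=1$ for $z\in Q$, it follows that
$$\int_QD(u,\langle u,z\rangle+b)\,d\nu(z)\leq C\int_{-2}^2D(u,t)\,dt.$$
Multiply by $\psi(b)^2$ and integrate over $b$ and $u$ to obtain (7).

*Step 2: Selecting atoms.* By (7) and Markov's inequality, the atoms $z\in H$ of $\nu$ with $v(z)\leq C\epsilon\delta^{-3}$ have total $\nu$-mass at least $\kappa/2$, after enlarging $C$. Sort them by decreasing mass. Since $\sum_{j\leq N}1/j\leq2L$, there is an integer $1\le j\leq N/L^{10}$ such that each of the first $j$ has mass at least
$$w:=\frac{\kappa}{4jL}\geq\frac{\kappa L^9}{4N}.$$
Let $J$ denote the set of these $j$ atoms. Our choice of parameters gives
$$\delta^d=o(w),\qquad\beta v(z)\leq C\epsilon^2L^4\delta^{-3}\leq CL^8/N=o(w)\quad\text{for }z\in J.\tag{8}$$

*Step 3: Compression.* Let $\Phi$ be a Poisson process on $\Theta$ with intensity $\frac{8L}{\beta w}D(\theta)\,d\theta$. We show that each of three events has probability $1-o(1)$.

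First, $\mathbb E|\Phi|\leq CL\epsilon/(\beta w)\leq Cj/L^2$. By Markov's inequality, $|\Phi|\leq j/L^{3/2}$ with probability $1-o(1)$.

Second, take $z\in J$. By (6) and (8), we have $m(z)\geq(1-o(1))w$. Recall that $\log(1+y)\geq y-y^2$ and $|\log(1+y)|\leq2|y|$ for $|y|\leq\frac12$. Campbell's formulas [16] and (8) give
$$\mathbb ER_\Phi(z)\geq\frac{8L}w\big(m(z)-\beta v(z)\big)\geq7L,\qquad\operatorname{Var}R_\Phi(z)\leq\frac{32L\beta v(z)}w\leq L.$$
By Chebyshev's inequality, $R_\Phi(z)<5L$ with probability at most $1/(4L)$. Hence, with probability $1-o(1)$, at least half of the points of $J$ satisfy $R_\Phi\geq5L$.

Third, take $z\in Q$ with $\nu(h_z)\leq w/8$. Then $m(z)\leq w/4$, and the exponential formula for Poisson processes gives
$$\mathbb Ee^{R_\Phi(z)}=\exp\big(8Lm(z)/w\big)\leq N^2.$$
Thus $R_\Phi(z)\geq4L-1$ with probability at most $eN^{-2}$. The remaining points $z\in Q$ have $\mu_0$-mass at most
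$$\frac8w\int\nu(h_z)\,d\mu_0(z)\leq\frac{C\delta^d}w\leq\frac{Cj}{NL},$$
because balls of radius $\delta$ have $\mu_0$-mass at most $C\delta^d$. The set $\{z\in Q:R_\Phi(z)\geq4L-1\}$ therefore has expected $\mu_0$-mass at most $Cj/(NL)$. Its mass is at most $j/(N\sqrt L)$ with probability $1-o(1)$.

Choose $\Phi$ for which all three events occur, and round it to $\mathcal N$. The rounded list contradicts the conclusion of Lemma 8. ∎

It remains to pass from two centers to $k$. A sketch might spend most of its points on a few copies of $\mu$, and we respond by moving centers to those copies.

*Proof of Theorem 2(b).* Perturb the weights of $\mu$ to rational numbers, keeping the same support and total mass. This does not affect Lemma 9, which involves only the set $H$. By (5), Lemma 6 and continuity, we may retain $\mu(\|x\|^2)\leq CL$ and
$$\mu(H)\geq3\kappa\|\mu\|,\qquad\mu(\bar g)\geq1-C\epsilon_0,\qquad\operatorname{gain}(\mu,j)\leq(1+C\epsilon_0)(j-1)+\epsilon_0\quad(j\leq k).$$
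Let $X$ be the dataset proportional to $\mu^{[k]}$. By (1),
$$q\big(\mu(\|x\|^2)-1-C\epsilon_0\big)\leq\operatorname{IP}(\mu^{[k]},k)\leq CqL.\tag{9}$$

There are constants $c_1,C_1>0$, depending only on $d$, such that every weighted dataset $\nu$ satisfies
$$\operatorname{gain}(\nu,3)\geq\nu(\bar g)+c_1\nu(H),\qquad\operatorname{gain}(\nu,1)\geq\nu(\bar g)-C_1\|\nu\|.\tag{10}$$
The second bound follows from (3). For the first, average over the center sets $A_\theta\cup\{0\}$. When $|t|\leq\frac14$, both points of $A_\theta$ have norm at least $\frac34$. The extra center then lowers the cost of each point of $Q$ from at least $\frac14$ to at most $\frac1{16}$.

Put $\eta:=\min\{\frac12,\frac{\kappa c_1}{2C_1}\}$. Let $N$ be the smallest $d$th power that is large enough for all of our estimates and satisfies $N/L^{10}\geq s/(\eta q)$. Then
$$N\leq C(s/k)\log^{10}(s/k).$$
Let $\nu$ be any unbiased sketch of $\mu^{[k]}$ of size $s$. Define
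$$W:=\sum_b\|\nu_b\|,\qquad U:=\max\sum_b\operatorname{gain}(\nu_b,j_b)-\sum_b\nu_b(\bar g)\geq0,$$
where the maximum is over the allocations in (1). Let $B$ be the set of $b$ for which $\nu_b$ has more than $N/L^{10}$ atoms, so that $|B|\leq\eta q$.

If every copy gets two centers, then Lemma 9 and (3) give
$$\frac U\epsilon\geq\sum_{b\notin B}\nu_b(H)-\kappa W.$$
Alternatively, give three centers to each copy in $B$. Compensate by giving one center to each of the $|B|$ copies outside $B$ with the smallest $\|\nu_b\|$. These norms sum to at most $2\eta W$, so (3) and (10) give
$$\frac U{c_1}\geq\sum_{b\in B}\nu_b(H)-\kappa W.$$
Since $\epsilon\leq c_1$ for large $N$, adding these inequalities and taking expectations yields
$$\mathbb EU\geq\frac{\epsilon q}2\big(\mu(H)-2\kappa\|\mu\|\big)\geq\frac{\kappa\epsilon q}2.$$
By (1), we have $\mathbb E\operatorname{IP}(\nu,k)\leq q\mu(\|x\|^2)-q\mu(\bar g)-\mathbb EU$. Combining this with (9) gives
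$$\operatorname{IP}(\mu^{[k]},k)-\mathbb E\operatorname{IP}(\nu,k)\geq q\Big(\frac{\kappa\epsilon}2-C\epsilon_0\Big)\geq cqLN^{-\gamma}\geq cN^{-\gamma}\operatorname{IP}(\mu^{[k]},k).$$
The bound on $N$ completes the proof. ∎

## 7 Proof of Theorem 4

Embedding data in a larger space does not change its value, so we may assume $d\geq3$. Write $\gamma:=\frac{d+3}{2d}$. We use the partial coloring theorem of Lovett and Meka, with its tolerance sent to zero by compactness.

**Proposition 10** (Theorem 4 in [19])**.** *Suppose $v_1,\ldots,v_r\in\mathbb R^m$ and $t_1,\ldots,t_r\geq0$ satisfy $\sum_je^{-t_j^2/16}\leq m/16$. Then there exists $\xi\in[-1,1]^m$ with at least $m/2$ entries in $\{\pm1\}$ such that $|\langle\xi,v_j\rangle|\leq t_j\|v_j\|$ for every $j$.*

The next lemma groups points by location and slope simultaneously, an idea that goes back to Dudley [9]. The same device appears as the Minty parametrization of a monotone map [15]. We combine it with the minimax theorem [10].

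**Lemma 11.** *Given points $\{x_i\}_{i\in[m]}$ in $\mathbb R^d$ of diameter at most $\ell$, weights $\mu_i>0$, and $M\geq1$, there is a subspace $E\subseteq\mathbb R^m$ of dimension at most $CM$ such that*
$$\operatorname{dist}\big((\mu_iF(x_i))_i,E\big)^2\leq2\ell^2\Lambda^2M^{-3/d}\sum_i\mu_i^2$$
*whenever $F$ is convex and has subgradients $p_i$ at $x_i$ with $\operatorname{diam}\{p_i\}_i\leq\Lambda$.*

*Proof.* We include in $E$ the vectors that come from affine functions. We may then assume $\ell=\Lambda=1$, $x_1=0$, $F(x_1)=0$ and $\|p_i\|\leq1$. The possible values and subgradients form a compact set $\mathcal K$. Put $\rho:=M^{-1/d}$ and $y:=(\mu_iF(x_i))_i$.

For each partition of $[m]$ into at most $CM$ parts, let $\Pi$ be the orthogonal projection onto the vectors that come from functions that are affine on each part. Its rank is at most $(d+1)CM$.

Consider any probability distribution on $\mathcal K$, and put $\bar p_i:=\mathbb Ep_i$. Partition the points $x_i+\bar p_i$ into at most $CM$ sets of diameter at most $\rho$. Convexity gives $\langle\bar p_i-\bar p_j,x_i-x_j\rangle\geq0$, so indices in the same part satisfy
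$$\|x_i-x_j\|\leq\rho,\qquad\langle\bar p_i-\bar p_j,x_i-x_j\rangle\leq\rho^2/2.$$
Fix a representative $j$ in each part. For $i$ in that part,
$$0\leq e_i:=F(x_i)-F(x_j)-\langle p_j,x_i-x_j\rangle\leq\langle p_i-p_j,x_i-x_j\rangle\leq2\rho.$$
Hence $\mathbb Ee_i^2\leq2\rho\,\mathbb Ee_i\leq\rho^3$, and this partition satisfies $\mathbb E\,y^\top(I-\Pi)y\leq\rho^3\sum_i\mu_i^2$.

By the minimax theorem, some convex combination $\bar\Pi$ of the projections satisfies $y^\top(I-\bar\Pi)y\leq\rho^3\sum_i\mu_i^2$ throughout $\mathcal K$. Add to $E$ the eigenvectors of $\bar\Pi$ with eigenvalue at least $\frac12$. This adds at most $2\operatorname{tr}\bar\Pi\leq CM$ dimensions and ensures $\operatorname{dist}(y,E)^2\leq2y^\top(I-\bar\Pi)y$. ∎

**Lemma 12.** *Suppose $\mu=\sum_{i\in[n]}\mu_i\delta_{x_i}$ has $n\geq2$ atoms and $n/(k\log n)$ exceeds a sufficiently large constant. Then there exists $\xi\in[-1,1]^n$ with at least $n/8$ entries in $\{\pm1\}$ such that both measures $\mu^\pm:=\sum_i(1\pm\xi_i)\mu_i\delta_{x_i}$ satisfy*
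$$\operatorname{IP}(\mu^\pm,k)\geq\big(1-e(n)\big)\operatorname{IP}(\mu,k),\qquad e(n):=C\Big(\frac{k\log n}n\Big)^\gamma.$$

*Proof.* Scale so that $\operatorname{IP}(\mu,k)=1$, and fix an optimal clustering. Let $a_i$ and $m_i$ be the center and mass of the cluster that contains $x_i$. Put
$$\rho_i^2:=\frac1{km_i},\qquad\sigma_i^2:=\|x_i-a_i\|^2+\rho_i^2,$$
so that $\sum_i\mu_i\sigma_i^2\leq2$.

Call a set $A$ of at most $k$ centers *relevant* if $\sum_i\mu_if_A(a_i)\leq6$. In that case, $\mu(f_A)\leq14$ and $f_A(a_i)\leq6k\rho_i^2$. We will choose $\xi$ to preserve the mass of each cluster. For every irrelevant $A$, Minkowski's inequality then gives $\mu^\pm(f_A)\geq(\sqrt6-\sqrt2)^2>1$. It therefore suffices to also ensure
$$\Big|\sum_i\xi_i\mu_if_A(x_i)\Big|\leq e(n)\qquad\text{for every relevant }A.\tag{11}$$

*Step 1: Groups.* At least $n/2$ indices satisfy $\mu_i\sigma_i^2\leq4/n$. Assign each of them to the dyadic cube that contains $x_i$ and has side $\ell$ with $\ell\leq\sigma_i<2\ell$. A *group* $S$ is the set of indices assigned to one cube, whose side we denote by $\ell_S$. Note that $\mu_i\leq4/(n\ell_S^2)$ for $i\in S$.

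Call $S$ *inner* if $\ell_S\leq n\rho_i$ for some $i\in S$, and *outer* otherwise. In the inner case, $\rho_i/2<\ell_S\leq n\rho_i$ and the cube comes within $2\ell_S$ of $a_i$. Thus there are at most $K:=Ck\log n$ inner groups.

Discard the inner groups with $|S|<n/(4K)$. The remaining groups cover a set $I$ of at least $n/4$ indices. We take $\xi$ to be supported on $I$, and we write $y_A:=(\mu_if_A(x_i))_{i\in I}$.

*Step 2: A subspace.* For a small constant $\eta=\eta(d)$, call a group *large* if $\eta|S|\geq1$, and *small* otherwise. By the hypothesis on $n$, every remaining inner group is large. Let $E\subseteq\mathbb R^I$ be spanned by the following, each extended by zero:

- for each large group $S$, the subspace from Lemma 11 with $M=\eta|S|$, and the vector $(\mu_i\|x_i\|^2)_{i\in S}$;
- for each cluster, the vectors $(\mu_i\|x_i-p\|^2)_i$ with $p\in\mathbb R^d$, restricted to its indices in small groups;
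- for each cluster, the vector $(\mu_i)_i$ restricted to its indices in $I$.

Then $\dim E\leq C\eta n+(d+3)k\leq n/100$. We claim that every relevant $A$ satisfies
$$\operatorname{dist}(y_A,E)^2\leq\frac Cn\Big(\frac Kn\Big)^{3/d}.\tag{12}$$

Let $p(x)$ denote a point of $A$ nearest to $x$, and put $\Lambda_S:=\operatorname{diam}\{p(x_i),p(a_i):i\in S\}$. The triangle inequality gives $\Lambda_S^2\leq C(\ell_S^2+f_A(x_i))$ for every $i\in S$. If $S$ is outer, then also $\|x_i-p(a_i)\|\leq3\ell_S$, and hence $\Lambda_S\leq C\ell_S$.

The function $\|x\|^2-f_A(x)$ is convex with subgradient $2p(x)$, so Lemma 11 applies on large groups. Small groups are outer, and there we approximate $f_A(x_i)$ by $\|x_i-p(a_i)\|^2$ with error at most $6\ell_S\Lambda_S$. Together, these give
$$\operatorname{dist}(y_A,E)^2\leq C\sum_S\ell_S^2\Lambda_S^2|S|^{-3/d}\sum_{i\in S}\mu_i^2\leq\frac Cn\sum_S|S|^{-3/d}\Lambda_S^2\sum_{i\in S}\mu_i.$$
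The contribution of the inner groups is bounded as in (12), because they have $|S|\geq n/(4K)$ and $\sum_i\mu_i(\sigma_i^2+f_A(x_i))\leq16$.

An outer group contributes at most $Cn^{-2}(\Lambda_S/\ell_S)^2|S|^{1-3/d}$. Those with $\Lambda_S\leq\ell_S/n$ contribute at most $Cn^{-3}$ in total. We show that there are at most $CK$ other outer groups.

Each such group has two centers within $C\ell_S$ of its cube whose distance lies in $(\ell_S/n,C\ell_S]$. Consider the path between them in a fixed minimum spanning tree of $A$. All of its edges have length at most $C\ell_S$. Its first edge of length at least $\ell_S/(nk)$ begins within $C\ell_S$ of the cube. Charge $S$ to this edge. Each of the at most $k-1$ edges is charged from $O(\log n)$ scales, and by $O(1)$ cubes per scale, which gives the count.

By concavity, these groups satisfy $\sum_S|S|^{1-3/d}\leq CK^{3/d}n^{1-3/d}$. This proves (12).

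*Step 3: Partial coloring.* For relevant $A$, the vector $y_A$ is the entrywise minimum over $p\in A$ of the vectors $(\min\{\mu_i\|x_i-p\|^2,14\})_{i\in I}$. Round all entries down to multiples of $n^{-2}$. For a single $p$, the rounded vector is determined by the position of $(p,\|p\|^2)$ relative to $O(n^3)$ hyperplanes in $\mathbb R^{d+1}$. Hence $y_A$ has at most $n^{Ck}$ possible roundings. Choose one relevant representative for each rounding that occurs.

Apply Proposition 10 in $\mathbb R^I$ to two families of vectors: a basis of $E$ with thresholds $0$, and the projections of the representatives onto $E^\perp$ with thresholds $C\sqrt K$. The hypothesis holds since $n/100+1\leq|I|/16$. The resulting $\xi$ has at least $n/8$ entries in $\{\pm1\}$. It is orthogonal to $E$, so it preserves cluster masses. By (12), every relevant $A$ satisfies
$$|\langle\xi,y_A\rangle|\leq C\sqrt K\cdot n^{-1/2}(K/n)^{3/(2d)}+1/n\leq e(n),$$
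which is (11). ∎

*Proof of Theorem 4.* We may assume $s/(k\log s)$ exceeds a large constant, since otherwise the bound is trivial. Put $s_j:=(16/15)^js$. Let $\lambda_j\in[0,1]$ be the worst-case loss of the best unbiased sketch of size $s$, taken over weighted datasets with at most $s_j$ atoms. Then $\lambda_0=0$.

Suppose $\mu$ has $n\in(s_j,s_{j+1}]$ atoms, and apply Lemma 12. Both $\mu^+$ and $\mu^-$ have at most $n$ atoms, and one of them has at most $15n/16\leq s_j$ atoms. Since $\mu=\frac12(\mu^++\mu^-)$, choosing one with a fair coin and then sketching it gives an unbiased sketch of $\mu$. It follows that
$$\lambda_{j+1}\leq e(s_j)+\tfrac12\lambda_{j+1}+\tfrac12\lambda_j.$$
Therefore $\sup_j\lambda_j\leq2\sum_{j\geq0}e(s_j)\leq C(k\log s/s)^\gamma$. ∎
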